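# The Price of a Risk-Neutral Tail: Sharp Planning Horizons for CVaR with General Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive planning over an infinite horizon can be made finite by switching to a risk-neutral policy at a time $T$. Moghimi, Coache and Ku (2026) bound the resulting loss for entropic risk by the squared tail mass of the discount function, and leave Mean-CVaR open. We show that for Mean-CVaR no assumption-free bound can improve on the order of the tail mass itself.

We then consider log-convex, square-summable discount functions, and finite Markov decision processes whose average-reward policy is strictly optimal, mixing and noisy, and satisfies a crossing condition. We find the exact exponent of the tail loss, taken over the worst state and stock at time $T$, as the one-step discount factor tends to one. For CVaR, this loss is exponentially small in $T$ under hyperbolic discounting. Its worst case over all these discount functions is $\exp(-(2+o(1))\sqrt{JT})$, with an explicit constant $J$. For small $k$, the single discount function $e^{-k\sqrt t}$ causes a loss of $\exp(-\Theta(\sqrt T))$ in the initial CVaR objective as well. The slowest rate therefore occurs between hyperbolic and exponential discounting.

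## 1 Introduction

An agent that optimizes a static risk measure must track its accumulated reward, called the stock. Under a general discount function $d$, it must also track time. Backward induction handles both, but it needs a final period. A natural remedy is to plan up to a horizon $T$ and follow a stationary risk-neutral policy afterwards. How large must $T$ be?

Extending Hau et al. (2023), Moghimi et al. (2026) prove that the switch costs $O(D_T^2)$ for entropic risk, where $D_T=\sum_{t\ge T}d_t$ and the discount is made exponential after $T$. They explain why their proof fails for Mean-CVaR and give no bound for it. To our knowledge, the only guarantee available for CVaR with general discounting is the truncation bound $O(D_T)$. For $d_t=(1+kt)^{-b}$, it is polynomial in $T$ when $b>1$ and vacuous when $b\le1$.

Tail mass captures only one reason why switching is cheap. An impatient agent has little left at stake. A patient agent has many rewards ahead, and their noise smooths the kink in its utility. We quantify both effects and find the discount functions for which their combination is weakest.

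**Contributions.** Apart from two counterexamples (Proposition 5.3), our results concern finite Markov decision processes (MDPs) satisfying Assumptions 1–3 below, with log-convex, square-summable discounting. Constants depend on the MDP.

First, we determine the exponent of the loss at the switching time as the one-step discount factor tends to one (Section 4). The lower bound applies to every tail policy that ignores the stock. For Mean-CVaR, we also locate the threshold beyond which this loss is exactly zero.

Second, we compute its worst case over discount functions, including the constant in the exponent (Section 5). For CVaR, a horizon of $(1+o(1))\log^2(1/\varepsilon)/(4J)$ is necessary and sufficient to make it at most $\varepsilon$ for all of them.

Finally, we carry the lower bounds over to the initial CVaR objective, for hyperbolic discounts with $b\ge1$ and stretched-exponential discounts, both with small $k$ (Section 6). Related work is discussed in Appendix A.

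## 2 Motivating Example

Consider one state and two actions. A coin pays $\pm1$ with equal probability, and a safe action pays $-1/2$. The risk-neutral policy always tosses the coin. An entropic agent with coefficient $\theta$ agrees until $\log\cosh\theta=\theta/2$, that is, up to $\theta_*\approx1.219$. This threshold determines the constant $J\approx0.275$ defined below.

Table 1 shows how quickly the cost of tossing the coin from time $T$ onward vanishes for a CVaR agent with the least favorable stock. As the discount decays faster, the cost first decays more slowly and then faster again.

**Table 1: CVaR tail loss $\ell_T$ in the example.**

| Discount $d_t$ | Leading term of $\log(1/\ell_T)$ |
|---|---|
| $(1+kt)^{-1}$ | $\theta_*T/2$ |
| $e^{-kt^\alpha}$, $0<\alpha<1/2$ | $JT^{1-\alpha}/(k\alpha)$ |
| $e^{-k\sqrt t}$ | $(k+2J/k)\sqrt T$ |
| $e^{-kt^\alpha}$, $1/2<\alpha<1$ | $kT^\alpha$ |
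| Worst discount for each $T$ | $2\sqrt{JT}$ |

## 3 Stock-Augmented Planning with a Risk-Neutral Tail

**Notation.** Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend on the MDP and on parameters declared fixed.

**Discount functions.** Let $\mathcal D$ contain the positive sequences with $d_0=1$ and $\sum d_t^2<\infty$ for which $\hat d_t\doteq d_{t+1}/d_t$ is nondecreasing. This log-convexity expresses decreasing impatience (Prelec, 2004). Define the one-step discount rate and the effective horizon by
$$\lambda_t\doteq1-\hat d_t>0,\qquad n_t\doteq\sum_{u\ge t}(d_u/d_t)^2 .$$

**Markov decision processes.** The state and action spaces are finite, and rewards are bounded.

**Assumption 1 (Strict Optimality).** After subtracting a constant from all rewards, there are a deterministic stationary policy $\pi^\circ$ and a function $h$ such that
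$$\Delta(s,a)\doteq h(s)-\mathbb E[R+h(S')\mid s,a]$$
is zero for $a=\pi^\circ(s)$ and positive otherwise.

The subtracted constant is the optimal average reward. We use these centered rewards throughout and write $|R|\le r$. For summable $d$, centering changes none of the losses below. For other $d\in\mathcal D$, it makes the return well defined (Appendix C.1).

**Assumption 2 (Mixing and Noise).** There is an $m$ such that, under $\pi^\circ$ and for all $s,s'$, both $\mathbb P(S_m=s'\mid S_0=s)$ and $\operatorname{Var}(R_1+\dots+R_m\mid S_0=s,S_m=s')$ are positive.

Let $e^{\Lambda(\theta)}$ and $\phi_\theta$ be the Perron eigenvalue and right eigenvector of
$$M_\theta(s,s')\doteq\mathbb E[e^{-\theta R}\mathbf 1\{S'=s'\}\mid s,\pi^\circ(s)].$$
The entropic counterpart of $\Delta$ is
$$\Gamma_\theta(s,a)\doteq\frac1\theta\left(\frac{\mathbb E[e^{-\theta R}\phi_\theta(S')\mid s,a]}{e^{\Lambda(\theta)}\phi_\theta(s)}-1\right).$$
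Take $\phi_0=\mathbf 1$. Differentiating the eigenvalue equation gives $\Lambda(0)=\Lambda'(0)=0$ and $\phi_0'=-h$ up to a constant. Hence $\Gamma$ extends continuously by $\Gamma_0=\Delta$. Let $\theta_*>0$ be the first positive zero of any $\Gamma_\theta(s,a)$ with $a\ne\pi^\circ(s)$.

**Assumption 3 (Crossing).** The number $\theta_*$ is finite, and some $\Gamma_\theta(s,a)$ is negative immediately to its right.

Thus $\theta_*$ is the risk aversion at which a long-run entropic agent first abandons $\pi^\circ$.

**Objectives and losses.** The return is $G_t\doteq d_t^{-1}\sum_{u\ge t}d_uR_{u+1}$, and the stock evolves by $C_{t+1}=(C_t+R_{t+1})/\hat d_t$. Let $f$ be a concave utility with slopes in $[\kappa_1,\kappa_2]$, where $0\le\kappa_1<\kappa_2$. Set $L\doteq\log(\kappa_2/\kappa_1)\in(0,\infty]$. Our lower bounds use the *kinked utility*
$$f(x)=\kappa_1x^+-\kappa_2x^-.$$
For $\kappa_2=\kappa_1+(1-\kappa_1)/\tau$, the optimized certainty equivalent $\operatorname{OCE}_f(G)=\sup_c\{-c+\mathbb Ef(c+G)\}$ is Mean-CVaR at level $\tau$. The case $\kappa_1=0$ is CVaR.

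Let $V_t^\pi(s,c)\doteq\mathbb E^\pi[f(d_t(c+G_t))\mid S_t=s]$. Write $V_t^\circ$ for the value of $\pi^\circ$ and $V_t^*$ for the supremum over history-dependent policies. Let $\Pi_T$ contain the policies that follow $\pi^\circ$ from time $T$. For a fixed initial state, the *tail loss* and the *initial loss* are
$$\ell_T\doteq\sup_{s,c}\,(V_T^*-V_T^\circ)(s,c),\qquad
\mathcal L_T\doteq\sup_\pi\operatorname{OCE}_f(G_0^\pi)-\sup_{\pi\in\Pi_T}\operatorname{OCE}_f(G_0^\pi).$$
Conditioning on the history at time $T$ gives $\mathcal L_T\le\ell_T$.

## 4 General Discounting at the Switching Time

Assumptions 1–3 are in force unless stated otherwise. With $H(\theta)\doteq\theta\Lambda'(\theta)-\Lambda(\theta)$, define
$$K_t(\theta)\doteq\sum_{u\ge t}\Lambda(\theta d_u/d_t),\qquad
I_t(\theta)\doteq\sum_{u\ge t}H(\theta d_u/d_t),\qquad I_t\doteq I_t(\theta_*).$$
The *tilt* $\theta_t(c)$ of a stock $c$ is the solution of $K_t'(\theta)=c^+$, when it exists.

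Under $\pi^\circ$ and from $S_t=s$, let
$$F_t(s,c)\doteq\mathbb P(c+G_t<0),\qquad W_t(s,c)\doteq\mathbb E(c+G_t)^-.$$
Let $g_t(s,c,a)$ be the change in this expected shortfall when only the first action is replaced by $a$. The next lemma says that a patient CVaR agent judges such a deviation as an entropic agent would, with the tilt as its coefficient (proof in Appendix B).

**Lemma 4.1 (Local Entropic Behavior).** *Fix $\bar\theta>0$. As $\lambda_t\to0$, uniformly over $d\in\mathcal D$, $t$, $s$, $a$ and $c\le K_t'(\bar\theta)$, and with $\theta=\theta_t(c)$,*
$$g_t(s,c,a)=F_t(s,c)\big(\Gamma_\theta(s,a)+o(1)\big),\qquad F_t(s,c)\gtrsim n_t^{-1/2}e^{-I_t(\theta)}.$$

Deviating starts to pay when the tilt passes $\theta_*$, where the shortfall probability is about $e^{-I_t}$. This gives matching bounds (proof in Appendix C.2).

**Theorem 4.2 (Exact Exponent of the Tail Loss).** *For each $\epsilon\in(0,1)$ there is $\bar\lambda>0$, depending only on $\epsilon$ and the MDP, such that the following hold whenever $d\in\mathcal D$ and $\lambda_T\le\bar\lambda$.*

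*(a) For every concave $f$ with slopes in $[\kappa_1,\kappa_2]$, we have $\ell_T\le\kappa_2d_Te^{-(1-\epsilon)I_T}$.*

*(b) If moreover $L\le(1-\epsilon)I_T$, then $\ell_T=0$.*

*(c) For the kinked utility with $L\ge(1+\epsilon)I_T$, we have $\ell_T\ge\kappa_2d_Te^{-(1+\epsilon)I_T}$.*

*(d) For the kinked utility, let $\pi$ be any tail policy that does not observe the stock. It may use randomization, the time, and the states, actions and rewards from $T$ onward. Then $\sup_{s,c}(V_T^*-V_T^\pi)\gtrsim\ell_T$.*

Two constants describe the standard discount families:
$$J\doteq\int_0^{\theta_*}\frac{H(u)}u\,du,\qquad J_b\doteq\int_1^\infty H(\theta_*u^{-b})\,du\quad(b>1/2).$$
Since $H(u)/u^2=(\Lambda(u)/u)'$, ordinary hyperbolic discounting has $J_1=\Lambda(\theta_*)$.

**Corollary 4.3 (Two Discount Families).** *Fix $k>0$.*

*(a) Let $d_t=(1+kt)^{-b}$ with $b>1/2$. For CVaR, $\ell_T=e^{-(J_b+o(1))T}$. For Mean-CVaR with $\kappa_1>0$, the last $T$ with $\ell_T>0$ is $(1+o(1))L/J_b$ as $L\to\infty$.*

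*(b) Let $d_t=e^{-kt^\alpha}$ with $0<\alpha<1$. For CVaR, $\log(1/\ell_T)\sim kT^\alpha+JT^{1-\alpha}/(k\alpha)$.*

## 5 Worst Case over Discount Functions

The exponent in Theorem 4.2 has two terms: $\log(1/d_T)$ measures past impatience, and $I_T$ measures future patience. Log-convexity prevents both from being small (proof in Appendix C.3).

**Theorem 5.1 (Root-Exponential Law).** *For the kinked utility, as $T\to\infty$ and $L\to\infty$, with $L=\infty$ allowed,*
$$\sup_{d\in\mathcal D}\ell_T=\kappa_2e^{-(1+o(1))\Psi},\qquad
\Psi\doteq\begin{cases}2\sqrt{JT}&\text{if }L\ge\sqrt{JT},\\ L+JT/L&\text{otherwise.}\end{cases}$$
*The upper bound holds for every concave utility with slopes in $[\kappa_1,\kappa_2]$.*

For CVaR, solving $2\sqrt{JT}=\log(1/\varepsilon)$ gives the horizon stated in the introduction.

**Remark 5.2 (Capped Discounting).** Algorithm 1 of Moghimi et al. freezes the one-step factor at $\hat d_T$, uses the risk-neutral optimum for that factor, and is evaluated under the capped discount. Theorem 5.1 also holds for the tail loss of that algorithm (Appendix C.3).

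Rates of this kind need structure in both the MDP and the discount function (proof in Appendix C.4).

**Proposition 5.3 (Limits without Structure).**

*(a) For Mean-CVaR with $\kappa_1<1$ and $\tau\le1/2$, there is a three-state MDP, outside Assumptions 1–3, with the following property. For every positive, nonincreasing, summable $d$, every policy that is risk-neutral from time $T$ has initial loss $\Omega(D_T)$.*

*(b) In the example of Section 2, there is a nonincreasing, summable $d$ for which the CVaR tail loss is $\Omega(1/(T\log T))$ for infinitely many $T$.*

Part (a) rules out an assumption-free Mean-CVaR version of the quadratic bound of Moghimi et al.

## 6 Extension to the Initial Objective

The stock that attains $\ell_T$ might be unreachable, or a planner might avoid it. The next theorem bounds $\mathcal L_T$, where the initial stock and all earlier decisions are optimized in anticipation of the switch (proof in Appendix D).

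**Theorem 6.1 (Loss in the Initial CVaR).** *Consider CVaR at a fixed level $\tau\in(0,1)$, and let $T\to\infty$.*

*(a) Fix $b\ge1$. For every sufficiently small $k>0$, the discount $(1+kt)^{-b}$ gives $\mathcal L_T=e^{-(J_b+o(1))T}$.*

*(b) Fix $\alpha\in(0,1)$. For every sufficiently small $k>0$, the discount $e^{-kt^\alpha}$ gives $\mathcal L_T=\exp(-\Theta(T^{\max(\alpha,1-\alpha)}))$.*

*(c) There is $b_0\in(1/2,1)$ such that, for $b\in(1/2,b_0)$ and every $k>0$, the discount $(1+kt)^{-b}$ gives $\mathcal L_T=0$ for all large $T$.*

Taking $\alpha=1/2$ and using Theorem 5.1 yields
$$\sup_{d\in\mathcal D}\mathcal L_T=\exp(-\Theta(\sqrt T)).$$
One fixed discount function attains this order.

## 7 Conclusion

In arbitrary MDPs, the Mean-CVaR cost of a risk-neutral tail can be as large as the tail mass. Under Assumptions 1–3 and for discounts in $\mathcal D$, it is at most root-exponential in the planning horizon, and for CVaR this cannot be improved.

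Our results are asymptotic and exclude ties between average-reward optimal actions. For the initial loss, we have not determined the constant in the root-exponential rate, the behavior for large $k$, or the rate for $b_0\le b<1$.

## A Related Work

**Risk-Neutral Tails.** The switching scheme comes from Hau et al. (2023) and Moghimi et al. (2026). Their entropic bounds need no mixing assumption. Stock augmentation follows Bäuerle and Ott (2011) and Pires et al. (2025). For entropic risk with exponential discounting, optimal policies can be chosen ultimately stationary (Jaquette, 1976; Bäuerle et al., 2026). The latter work also uses one-step deviations and a critical risk parameter.

**Entropic Proxies for Tail Risk.** The eigenvalue problem behind $\Gamma_\theta$ is due to Howard and Matheson (1972). Marthe et al. (2025) approximate tail objectives using the family of entropic-optimal policies. Our $\theta_*$ is a long-run analogue of the first breakpoint of that family.

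**Repeated Gambles and Limit Theorems.** The idea that many future gambles can make a present gamble acceptable appears in Ross (1999) and Peköz (2002). Appendix B uses the exponential tilting of Bahadur and Ranga Rao (1960) and a local limit theorem in the style of Stone (1965). Dolgopyat and Sarig (2023) develop such results for inhomogeneous Markov chains. We prove the version needed here because it must be uniform over $\mathcal D$.

## B Proofs of the Local Estimates

Unless stated otherwise, this appendix uses the policy $\pi^\circ$ started from $S_t=s$. We write $w_j=d_{t+j}/d_t$, keep $\theta$ in a fixed compact set, and take limits as $\lambda_t\to0$.

### B.1 Basic Estimates

Condition on the states at every $m$-th step. The intervening blocks become independent, and they remain so after exponential tilting. Tilting multiplies the law of each block by a density bounded below, so by Assumption 2 each block sum has conditional variance $\gtrsim1$.

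Consequently, $(mN)^{-1}\log\mathbb Ee^{-\theta(R_1+\dots+R_{mN})}$ has second derivative $\gtrsim1$. Its limit is $\Lambda$, so $\Lambda''\asymp1$. For $\theta\ge0$, this gives
$$K_t'(\theta)\asymp\theta n_t,\qquad K_t''\asymp n_t,\qquad |K_t'''|\lesssim n_t,\qquad I_t'(\theta)\asymp\theta n_t.\tag{1}$$
In particular, $I_t\asymp n_t$, and $I_t(\theta)/I_t\to1$ uniformly as $\theta\to\theta_*$. By log-convexity, $n_t$ and $I_t$ are nondecreasing in $t$, and $n_t\ge1/(2\lambda_t)$.

Differentiating $K_t(\theta)=\Lambda(\theta)+K_{t+1}(\theta\hat d_t)$ shows that
$$C_t=K_t'(\theta)\quad\Longrightarrow\quad C_{t+1}=K_{t+1}'(\theta\hat d_t)+\frac{\Lambda'(\theta)+R_{t+1}}{\hat d_t}.\tag{2}$$
Thus the tilt moves by $o(1)$ in one step.

Let $\nu_\theta$ be the left Perron vector. Rescale $\phi_\theta$ smoothly so that $\nu_\theta\phi_\theta'=0$ and $\phi_0=\mathbf 1$. This does not affect $\Gamma_\theta$.

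**Lemma B.1 (Laplace Transform).** $\mathbb Ee^{-\theta G_t}=\phi_\theta(s)\,e^{K_t(\theta)+O(\lambda_t)}$.

*Proof.* Put $\bar M_\theta=e^{-\Lambda(\theta)}M_\theta$. Its eigenvalue $1$ is simple and $\nu_\theta\bar M_\theta\phi'_\theta=0$, so the equation $(\bar M_\theta-\mathrm{Id})\psi_\theta=\bar M_\theta\phi_\theta'$ has a smooth solution. Define
$$\delta_j=\theta(w_j-w_{j+1}),\qquad u_j=\phi_{\theta w_j}+\delta_j\psi_{\theta w_j}.$$
Taylor expansion gives
$$\bar M_{\theta w_j}u_{j+1}=u_j+O(\delta_j^2+|\delta_j-\delta_{j+1}|).$$
The numbers $|\delta_j|=|\theta|w_j\lambda_{t+j}$ are nonincreasing and sum to $|\theta|$. Hence the errors sum to $O(\lambda_t)$.

The entries of $u_j$ are bounded away from zero, so these are also relative errors, which nonnegative matrices preserve. With $U_N=\sum_{j<N}w_jR_{t+j+1}$, iteration yields
$$\mathbb E[e^{-\theta U_N}u_N(S_{t+N})]=\phi_\theta(s)\exp\Big(\sum_{j<N}\Lambda(\theta w_j)+O(\lambda_t)\Big).$$
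The same estimate at $2\theta$ gives uniform integrability. Since $u_N\to\mathbf 1$, letting $N\to\infty$ proves the claim. ∎

### B.2 Shortfall Asymptotics

**Lemma B.2 (Local Shape of the Shortfall).** *Fix $\bar\theta>0$. For $c\le K_t'(\bar\theta)$ and $\theta=\theta_t(c)$, there are numbers $Q_t(c)\gtrsim n_t^{-1/2}e^{-I_t(\theta)}$ such that, uniformly over $s$, $c$ and bounded $y$,*
$$F_t(s,c+y)\sim Q_t(c)\,\phi_\theta(s)\,e^{-\theta y}.$$
*If $\theta$ is bounded away from zero, then also $W_t(s,c+y)\sim F_t(s,c+y)/\theta$.*

*Proof.* It suffices to argue along sequences with $\lambda_t\to0$. Let $\tilde{\mathbb P}$ have density proportional to $e^{-\theta G_t}$. Set $Z=-G_t-K_t'(\theta)$ and $v^2=K_t''(\theta)$, and let $\varphi$ be the standard normal density.

**Step 1 – Central Limit.** Apply Lemma B.1 at $\theta$ and at $\theta+x/v$. By (1), $\tilde{\mathbb E}e^{xZ/v}\to e^{x^2/2}$ for every real $x$. Hence $Z/v$ converges in law to a standard normal variable.

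**Step 2 – Fourier Decay.** Condition on every $m$-th state. Block $i$ contributes $w_{im}X_i$ to $G_t$, where $X_i$ is within $O(\lambda_t)$ of the unweighted block sum. Thus $X_i$ is bounded and has conditional tilted variance $\gtrsim1$.

It follows that, for a constant $\delta>0$, the conditional characteristic function of this block has modulus at most $e^{-\delta\xi^2w_{im}^2}$ whenever $|\xi|w_{im}\le\delta$. Let $i_0$ be the first such index. Either $i_0=0$ or $|\xi|w_{i_0m}\ge\delta/2$. Monotonicity of $n_t$ gives $\sum_{i\ge i_0}w_{im}^2\ge w_{i_0m}^2n_t/m$.

Multiply over finitely many blocks and pass to the limit as in Lemma B.1. For a constant $\delta'>0$, we obtain
$$|\tilde{\mathbb E}e^{\mathrm i\xi Z}|\le\exp(-\delta'n_t\min(\xi^2,1))\qquad\text{for all }\xi\in\mathbb R.$$

**Step 3 – Local Limit.** Let $\chi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, Steps 1–2 and dominated convergence give
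$$v\,\tilde{\mathbb E}\chi(Z-x)=\varphi(x/v)\int\chi+o(1)$$
uniformly in $x$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's construction; see Vaaler, 1985). Therefore, for each fixed $\eta>0$ and uniformly in $x$,
$$v\,\tilde{\mathbb P}(x<Z\le x+\eta)=\eta\,\varphi(x/v)+o(1).\tag{3}$$

**Step 4 – Removing the Tilt.** If $c<0$, then $\theta=0$, and Step 1 proves the lemma with $Q_t(c)=\int_{c/v}^\infty\varphi\ge1/2$.

If $c\ge0$, then $I_t(\theta)=\theta c-K_t(\theta)$, and Lemma B.1 gives
$$F_t(s,c+y)\sim\phi_\theta(s)\,e^{-I_t(\theta)-\theta y}\;\tilde{\mathbb E}[e^{-\theta(Z-y)};Z>y].$$
We claim that the last expectation is asymptotic to $\int_0^\infty e^{-\theta vx}\varphi(x)\,dx\asymp(1+\theta v)^{-1}$. Pass to a subsequence on which $\theta v$ converges in $[0,\infty]$. If the limit is finite, the claim follows from Step 1. Otherwise, sum (3) over consecutive intervals starting at $y$. The result is $(1+O(\eta)+o(1))\varphi(0)/(\theta v)$, and $\eta$ is arbitrary. We may therefore take $Q_t(c)$ to be $e^{-I_t(\theta)}$ times the integral.

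For $W_t$, the expectation has an additional factor $Z-y$. When $\theta$ is bounded away from zero, the same summation gives $(1+o(1))\varphi(0)/(\theta^2v)$. ∎

### B.3 Proof of Lemma 4.1

The lower bound on $F_t$ is contained in Lemma B.2. For the formula, compactness lets us assume that $\theta$ converges.

**Step 1 – Positive Limiting Tilt.** Apply Lemma B.2 at time $t+1$ to the stock in (2). With $Q=Q_{t+1}(K_{t+1}'(\theta\hat d_t))\,e^{-\theta\Lambda'(\theta)}$, the expected shortfall after action $a$ is
$$(1+o(1))\,\theta^{-1}Q\;\mathbb E[e^{-\theta R}\phi_\theta(S')\mid s,a].$$
Likewise, $F_t(s,c)\sim Qe^{\Lambda(\theta)}\phi_\theta(s)$. Subtracting the expression for $a=\pi^\circ(s)$ gives the formula.

**Step 2 – Coupling.** Start two trajectories at $s$, one with action $a$ and one with $\pi^\circ(s)$. Afterwards both follow $\pi^\circ$, independently until they first meet after $N\ge1$ steps, and together from then on. By Assumption 2, $N$ has an exponential tail.

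Let $U$ and $U^\circ$ be their weighted reward sums over these $N$ steps, so that $|U|,|U^\circ|\le rN$. With $\bar F_j(s',x)=F_{t+j}(s',x/w_j)$, we have
$$g_t(s,c,a)=\mathbb E\int_U^{U^\circ}\bar F_N(S_{t+N},c+y)\,dy.\tag{4}$$
By optional stopping and Assumption 1, the unweighted version of $U^\circ-U$ has mean $\Delta(s,a)$.

**Step 3 – Vanishing Tilt.** Suppose that $\theta\to0$, which by (1) means $c^+/n_t\to0$. For fixed $j$, the tilt $\theta_{t+j}(c/w_j)$ also vanishes. Lemma B.2 then shows that the numbers $\bar F_j(s',c+y)$, over all $s'$ and $|y|\le rj$, are asymptotic to one another. Since $F_t(s,c)$ is an average of them, each is asymptotic to $F_t(s,c)$.

To dominate the integrand, fix $\epsilon>0$. By Lemma B.2, eventually $F_t(s,x-2r)\le e^\epsilon F_t(s,x)$ for all $x\le c$. For $j\ge m$, every state is reached after $j$ steps with probability $\gtrsim1$. Hence, for $|y|\le rj$,
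$$\bar F_j(s',c+y)\lesssim F_t(s,c-2rj)\le e^{\epsilon j}F_t(s,c).$$
Choose $\epsilon$ with $\mathbb E[Ne^{\epsilon N}]<\infty$. Dominated convergence in (4) gives $g_t/F_t\to\Delta(s,a)=\Gamma_0(s,a)$. ∎

## C Proofs for the Tail Loss

### C.1 Returns and One-Step Deviations

Under any policy,
$$R_{u+1}=\xi_{u+1}-\Delta(S_u,A_u)+h(S_u)-h(S_{u+1}),$$
where the $\xi_u$ are bounded martingale differences. Multiply by $d_u$ and sum over $u\ge t$. The martingale part converges almost surely and has $L^2$ norm $O(d_t\sqrt{n_t})$. Summation by parts shows that the $h$ part converges and is $O(d_t)$. The remaining terms are nonpositive. Thus $G_t$ exists in $[-\infty,\infty)$, and
$$\mathbb E^\pi G_t\le O(1),\qquad \mathbb E^\pi G_t^+\lesssim\sqrt{n_t},\qquad \mathbb E^{\pi^\circ}|G_t|\lesssim\sqrt{n_t}.\tag{5}$$

Let $\operatorname{adv}_t(s,c,a)$ be the gain over $V_t^\circ(s,c)$ from playing $a$ once and then $\pi^\circ$. Let $\pi^N$ follow $\pi$ before time $N$ and $\pi^\circ$ afterwards. By (5), $V^\pi\le V^{\pi^N}+O(\kappa_2d_N\sqrt{n_N})$, and this error tends to zero. Telescoping gives, for $t\le T$,
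$$V_t^\pi\le V_t^{\pi^T}+\liminf_{N\to\infty}\sum_{u=T}^{N-1}\mathbb E^\pi\operatorname{adv}_u(S_u,C_u,A_u).\tag{6}$$

Every admissible utility has the form
$$f(x)=f(0)+\kappa x-\int\big[(x-z)^--(-z)^-\big]\,\mu(dz),$$
where $\kappa\ge\kappa_1$ and $\mu$ is a positive measure of mass at most $\kappa_2$. Therefore
$$\operatorname{adv}_t(s,c,a)=-d_t\Big(\kappa\,\Delta_t(s,a)+\int g_t(s,c-z/d_t,a)\,\mu(dz)\Big).\tag{7}$$
Here $\Delta_t=\lim_{c\to-\infty}g_t$ is the loss in expected return. Lemma 4.1 gives $\Delta_t=\Delta+o(1)$. Finally, the coupling in Appendix B.3 gives $|\operatorname{adv}_t|\lesssim\kappa_2d_t$ with no restriction on $\lambda_t$.

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

**Step 1 – Upper Bounds.** Choose $\theta_1\in(0,\theta_*)$ such that $I_t(\theta_1)\ge(1-\epsilon/2)I_t$ for all $d$ and $t$. Let $t\ge T$ and $a\ne\pi^\circ(s)$, and take $\bar\lambda$ small.

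If $c\le K_t'(\theta_1)$, Lemma 4.1 gives $g_t>0$. Otherwise, the inequality $x^-\le e^{-\theta_1x}/\theta_1$ and Lemma B.1 give $-g_t\le W_t\lesssim e^{-I_t(\theta_1)}$. Since $I_t\gtrsim1/\lambda_t$, in both cases $-g_t\le\lambda_te^{-(1-\epsilon)I_t}$.

Let $\Delta_{\min}$ be the least positive value of $\Delta$. By (7) and $I_t\ge I_T$,
$$\operatorname{adv}_t(s,c,a)\le d_t\big(\kappa_2\lambda_te^{-(1-\epsilon)I_T}-\kappa_1\Delta_{\min}/2\big).\tag{8}$$
Part (a) follows from (6), because $\sum_{t\ge T}d_t\lambda_t=d_T$. Under the hypothesis of (b), the right side of (8) is nonpositive once $\bar\lambda\le\Delta_{\min}/2$, which proves (b).

**Step 2 – Lower Bound.** By Assumption 3, choose $\theta_3>\theta_*$ and $(s,a)$ with $\Gamma_{\theta_3}(s,a)<0$ and $I_T(\theta_3)\le(1+\epsilon/2)I_T$. At the stock $c=K_T'(\theta_3)$, Lemma 4.1 gives
$$-g_T(s,c,a)\gtrsim n_T^{-1/2}e^{-(1+\epsilon/2)I_T}.$$
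For the kinked utility, $\operatorname{adv}_T=-d_T(\kappa_1\Delta_T+(\kappa_2-\kappa_1)g_T)$. Since $\kappa_1\le\kappa_2e^{-(1+\epsilon)I_T}$ and $I_T\asymp n_T$ is large, part (c) follows.

**Step 3 – Other Tail Policies.** For $\pi$ as in (d), the quantity
$$\omega_s=\mathbb E^\pi\Big[\sum_{t\ge T}d_t\mathbf 1\{A_t\ne\pi^\circ(S_t)\}\;\Big|\;S_T=s\Big]$$
does not depend on $c$. Applying (6) to the identity utility shows that $\pi$ loses at least $\Delta_{\min}\omega_s/2$ in the expectation of $d_TG_T$.

The kinked utility satisfies $f(x)\le\kappa_2x$, with equality for $x\le0$. Letting $c\to-\infty$ therefore gives $\sup(V_T^*-V_T^\pi)\gtrsim\kappa_2\max_s\omega_s$. On the other hand, (6) gives $V_T^\pi-V_T^\circ\lesssim\kappa_2\omega_s$. Part (d) now follows from
$$\ell_T\le\sup(V_T^*-V_T^\pi)+\sup(V_T^\pi-V_T^\circ).$$

**Step 4 – The Two Families.** We have $\lambda_t\sim b/t$ in the hyperbolic case and $\lambda_t\sim k\alpha t^{\alpha-1}$ in the stretched-exponential case. The ratio $d_{t+\lfloor x/\lambda_t\rfloor}/d_t$ converges to $w(x)=(1+x/b)^{-b}$ and to $w(x)=e^{-x}$, respectively. For large $t$, it is bounded by a constant times $(1+x)^{-b}$ or $e^{-\delta\min(x,x^\alpha)}$, for some $\delta>0$. Both bounds are square-integrable, so dominated convergence gives
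$$\lambda_tI_t(\theta)\to\int_0^\infty H(\theta w(x))\,dx,\qquad
\lambda_tK_t'(\theta)\to q(\theta)\doteq\int_0^\infty w(x)\Lambda'(\theta w(x))\,dx.\tag{9}$$
Thus $I_T\sim J_bT$ in the first case and $I_T\sim JT^{1-\alpha}/(k\alpha)$ in the second. Theorem 4.2 yields the corollary. ∎

### C.3 Proofs of Theorem 5.1 and Remark 5.2

Note that $\Psi=\min_{0<x\le L}(x+JT/x)$, that $\Psi\to\infty$, and that $\Psi=o(T)$. Fix a small $\epsilon$ and take $\bar\lambda$ from Theorem 4.2. Put $\rho=-\log\hat d_T$. Log-convexity and the monotonicity of $H$ on $[0,\infty)$ give
$$d_T\le e^{-\rho T},\qquad I_T\ge\sum_{j\ge0}H(\theta_*e^{-\rho j})\ge J/\rho.$$

**Step 1 – Impatient Discounts.** For every $t$, we have $\operatorname{adv}_t\lesssim\kappa_2d_t\lambda_t$. This follows from (8) if $\lambda_t\le\bar\lambda$, and from the coupling bound otherwise. Hence $\ell_T\lesssim\kappa_2d_T$. If $\lambda_T>\bar\lambda$, this is $O(\kappa_2e^{-\bar\lambda T})$, which is eventually below $\kappa_2e^{-\Psi}$.

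**Step 2 – Patient Discounts.** If $\lambda_T\le\bar\lambda$, set $x=(1-\epsilon)J/\rho$. For $x\ge L$, Theorem 4.2(b) gives $\ell_T=0$. Otherwise, part (a) gives
$$\ell_T\le\kappa_2e^{-x-(1-\epsilon)JT/x}\le\kappa_2e^{-(1-\epsilon)\Psi}.$$

**Step 3 – A Matching Discount.** Let $x=\min(L,\sqrt{JT})$, and take $d_t=e^{-\rho t}$ with $\rho=J/((1-2\epsilon)x)$. Then $\rho\to0$ and $I_T\le J/\rho+H(\theta_*)$, so eventually $(1+\epsilon)I_T\le x\le L$. Theorem 4.2(c) gives
$$\ell_T\ge\kappa_2e^{-\rho T-x}\ge\kappa_2e^{-\Psi/(1-2\epsilon)}.$$
Letting $\epsilon\to0$ proves the theorem.

**Step 4 – Capping.** A capped discount belongs to $\mathcal D$. If $\lambda_T\le\bar\lambda$, its risk-neutral tail policy is $\pi^\circ$, because $\Delta_t>0$ for all other actions. If $\lambda_T>\bar\lambda$, every tail policy loses at most $2r\kappa_2d_T/\bar\lambda$, as Step 1 requires. Capping leaves the discount in Step 3 unchanged. ∎

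### C.4 Proof of Proposition 5.3

(a) In the initial state, the agent may wait for reward $0$ or gamble. Gambling leads with equal probability to one of two absorbing states, which pay $1$ and $-z$ per step, starting immediately. Choose $z\in(0,1)$ close enough to $1$ that
$$\delta\doteq(1-\kappa_1)z-\kappa_1(1-z)/2>0.$$
The gamble has positive mean, so the risk-neutral policy takes it at once. Gambling at time $t$ has Mean-CVaR $-\delta D_t$.

A policy that is risk-neutral from time $T$ is a mixture of gambles at times $t\le T$. The OCE is a supremum of linear functionals of the law, so it is convex under mixtures. Such a policy therefore has value at most $-\delta D_T$, whereas waiting forever has value $0$.

(b) Take $t_0=0<t_1<\cdots$, and let $d_t=d_{t_i}/(24\,t_{i+1})$ for $t_i<t\le t_{i+1}$. If the $t_i$ grow fast enough, then each $T=t_i$ with $i\ge1$ satisfies $d_T\ge1/(T\log T)$ and $D_{T+1}\le d_T/12$.

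At stock $1/2$, the safe action has expected shortfall at most $1/12$, while the coin has at least $5/24$. Hence $\ell_T\ge\kappa_2d_T/8$. ∎

## D Proof of Theorem 6.1

Let $Y_t=d_tC_t=C_0+\sum_{u<t}d_uR_{u+1}$ be the unscaled stock, and let $B_t(\theta)=d_tK_t'(\theta)$. The upper bounds in (a) and (b) follow from $\mathcal L_T\le\ell_T$ and Corollary 4.3. For the lower bounds, we improve the best policy in $\Pi_T$ on an explicit event.

**Step 1 – The Best Switching Policy.** Backward induction from $V_T^\circ$ gives a deterministic policy $\hat\pi$ that is optimal in $\Pi_T$ for every initial stock. By (5) and Jensen's inequality, the outer objective of any policy is at most
$$-c+\tau^{-1}\min(0,c+O(1)).$$
At $c=0$, the policy $\pi^\circ$ achieves at least $-O(\sqrt{n_0})$. The optimal outer objective is Lipschitz in $c$, so it has a maximizer $\hat c$, and $|\hat c|\lesssim\sqrt{n_0}$.

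For each fixed $\theta<\theta_*$ and all sufficiently small $\lambda_t$,
$$Y_t\le B_t(\theta)\quad\Longrightarrow\quad\hat\pi\text{ plays }\pi^\circ(S_t).\tag{10}$$
Indeed, the continuation value of $\hat\pi$ lies between $V^\circ_{t+1}$ and $V^\circ_{t+1}+\ell_{t+1}$. Against $V^\circ_{t+1}$, a deviation costs $\gtrsim d_tn_t^{-1/2}e^{-I_t(\theta)}$ by Lemma 4.1. Since $I_t-I_t(\theta)\asymp n_t$, this exceeds the bound on $\ell_{t+1}$ from Theorem 4.2(a) with small $\epsilon$.

**Step 2 – Steering the Stock.** Let $U_j=\sum_{i<j}(d_{t+i}/d_t)R_{t+i+1}$. There are positive constants $N_0,p,c_1,c_2$ such that the following holds for all small $\eta_0$. If $N\ge N_0$ and $N\lambda_t\le\eta_0$, then under $\pi^\circ$ and from any state, each of the two events
$$\Big\{\pm U_N\ge c_1\sqrt N,\quad\max_{j\le N}|U_j|\le c_2\sqrt N\Big\}\tag{11}$$
has probability at least $p$. For unweighted sums, this follows from Doob's inequality and the Markov chain central limit theorem, whose variance is $\Lambda''(0)>0$. By summation by parts, the weights change each sum by at most $2\eta_0$ times the largest absolute unweighted partial sum.

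Now split time into blocks $[t_i,t_{i+1})$ whose lengths are nondecreasing and satisfy these conditions. Put $z_i=d_{t_i}\sqrt{t_{i+1}-t_i}$, so that $z_{i+1}\ge(1-\eta_0)z_i$. Call a block *steered toward $y$* if (11) occurs with the sign of $y-Y_{t_i}$, using $+$ in a tie. In that case,
$$|Y_{t_{i+1}}-y|\le\max\big(|Y_{t_i}-y|-c_1z_i,\;c_2z_i\big).$$
Take $\eta_0\le\min(1/2,c_1/(4c_2))$. The *excess* $e_i=(|Y_{t_i}-y|-2c_2z_i)^+$ then satisfies
$$e_{i+1}\le(e_i-c_1z_i/2)^+.\tag{12}$$
Steering also preserves the inequality $Y_{t_i}\le y+2c_2z_i$, which gives $Y_t\le y+3c_2z_i$ inside the block.

**Step 3 – The Initial Phase.** Run $\pi^\circ$ from $\hat c$. Steer blocks of length $N_0$ toward $0$ until a large time $t_*$, which will not depend on $T$.

In both families, $d_t$ takes $\gtrsim n_0$ steps to halve, uniformly in small $k$. Moreover, $n_0\to\infty$ and $\lambda_0\to0$ as $k\to0$. The initial excess is $O(\sqrt{n_0})$, so for small $k$ it vanishes before $d_t$ halves, by (12). Throughout this phase we therefore have $|C_t|\lesssim\sqrt{n_0}$, and hence $Y_t\le B_t(\theta_*/2)$ by (1).

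Fix $k$ small enough for these statements, and for (10) to hold at $\theta_*/2$ for all $t$. Constants may now depend on $k$.

**Step 4 – Approaching the Critical Stock.** Let $E_t=d_t/\lambda_t$. In both (a) and (b), this sequence is asymptotic to a nonincreasing one. By (9), $B_t(\theta)\sim q(\theta)E_t$, where $q$ is continuous and strictly increasing.

Fix a small $\eta>0$. Choose $0<\theta_1<\theta_2<\theta_*<\theta_3\le\theta_*+\eta$ and a pair $(s,a)$ such that
$$\Gamma_{\theta_3}(s,a)<0,\qquad q(\theta_3)-q(\theta_1)<c_1\eta/4.$$
From $t_*$ through the block containing $T$, steer toward $y=B_T(\theta_1)$. Use block lengths $\lfloor\log(1/\lambda_{t_i})\rfloor$ in case (a) and $\lfloor\eta_0/\lambda_{t_i}\rfloor$ in case (b).

Within block $i$, we have $z_i=o(E_t)$. If $t_*$ is large, it follows that $Y_t\le y+3c_2z_i\le B_t(\theta_2)$ for $t_*\le t\le T$, and that (10) applies at $\theta_2$.

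The excess at $t_*$ is at most $y$, and it vanishes before $T$ when $T$ is large. For $b=1$, this holds because $y$ is bounded and $\sum z_i=\infty$. In the other cases, it holds because $y\to0$. Consequently, $Y_T=(q(\theta_1)+o(1))E_T$.

Let $\mathcal E$ be the event that $Y_T$ satisfies this estimate and that $Y_t$ stays below the thresholds of Steps 3–4 up to time $T$. By (10), it has the same probability under $\hat\pi$ as under $\pi^\circ$. This probability is at least $p^{P_T}$, where $P_T$ counts the steered blocks. We have $P_T=o(T)$ in case (a) and $P_T=O(T^\alpha)$ in case (b).

**Step 5 – A Profitable Deviation.** From time $T$, the policy $\hat\pi$ equals $\pi^\circ$. On $\mathcal E$, steer $\lceil\eta/\lambda_T\rceil$ blocks of length $N_0$ upward. This has conditional probability at least $e^{-O(\eta I_T)}$ and raises $Y$ by at least $c_1\eta E_T/2$. The tilt therefore crosses $\theta_3$ during these blocks.

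By (2), the tilt is $\theta_3+o(1)$ at the first crossing and also $m$ steps later. Given the history at the crossing, the state at that later time $t$ is $s$ with probability $\gtrsim1$. Since $t\le T+O(\eta/\lambda_T)$, we have $d_t\ge d_T/2$ and, by (9), $I_t(\theta_3+o(1))\le(1+O(\eta))I_T$.

Modify $\hat\pi$ by playing $a$ once at this stopping time, on this event. By Lemma 4.1, the conditional gain is at least $d_Te^{-(1+O(\eta))I_T}$. Keeping the initial stock $\hat c$, we conclude that
$$\log(1/\mathcal L_T)\le(1+O(\eta))I_T+\log(1/d_T)+O(P_T).$$
In case (a), divide by $T$ and let $T\to\infty$, then $\eta\to0$. In case (b), the right side is $O(T^{1-\alpha}+T^\alpha)$. This proves both parts.

**Step 6 – Unreachable Critical Stock.** For (c), let $1/2<b<1$. The argument of Step 1 gives an optimal initial stock $c^*$ for the unrestricted problem. Under any policy started from $c^*$,
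$$Y_t\le c^*+r+\frac{r(1+kt)^{1-b}}{k(1-b)}.$$
By (1), there is $\delta>0$, depending only on the MDP, such that
$$B_t(\theta_*/2)\ge\delta\,d_tn_t\ge\frac{\delta(1+kt)^{1-b}}{k(2b-1)}.$$
Define $b_0$ by $\delta/(2b_0-1)=r/(1-b_0)$. For $b<b_0$ and all large $t$, every reachable stock has tilt at most $\theta_*/2$. Lemma 4.1 and (7) make all advantages at such stocks nonpositive. By (6), switching to $\pi^\circ$ at a large time $T$ cannot lower the value of any policy started from $c^*$. Hence $\mathcal L_T=0$. ∎
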